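# Singular Sets of Minimal Time Functions: Lieutier's Theorem Holds in $L^p$, $1<p<\infty$, and Fails for a Smooth Strictly Convex Norm on $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

Given a nonempty closed subset $S$ of a Banach space and a closed bounded convex set $F$ with $0\in\operatorname{int}F$, we study the set $\Sigma$ of points $x\notin S$ for which the problem

$$\text{minimize}\quad\{t\ge 0:\ S\cap(x+tF)\neq\emptyset\}$$

is ill posed. In $\mathbb R^n$ these are the points with more than one optimal endpoint. When $F$ is the Euclidean ball and the complement $\Omega$ of $S$ is bounded, Lieutier's theorem says that $\Sigma$ is homotopy equivalent to $\Omega$. We show that for every $F\subset\mathbb R^n$ and every bounded $\Omega$, the two sets have the same Čech cohomology. Their homotopy types can nevertheless differ, even for a $C^\infty$ strictly convex norm on $\mathbb R^3$. Under a comparability condition on the supporting hyperplanes of $F$, satisfied by the unit balls of Hilbert spaces and of $L^p$, $1<p<\infty$, we prove in any dimension and for every $S$ that $\Sigma$ is an absolute neighborhood retract homotopy equivalent to $\overline{\operatorname{co}}\,S\setminus S$.

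## 1. Introduction

Throughout, $X$ is a real Banach space, the target $S\subseteq X$ is nonempty and closed, and the velocity set $F\subset X$ is closed, bounded and convex, with $0\in\operatorname{int}F$. The time needed to reach $S$ from $x$ under the dynamics $\dot x\in F$ is

$$T(x)=\inf\{t\ge0:\ S\cap(x+tF)\ne\emptyset\}=\inf_{s\in S}\rho(s-x),\tag{1}$$

where $\rho$ is the gauge of $F$. A point $x$ of $\Omega:=X\setminus S$ is *regular* if every minimizing sequence $\{s_k\}$ in (1) converges. The other points of $\Omega$ form the *singular set* $\Sigma$. In finite dimensions $\Sigma$ is the medial axis of $\Omega$ relative to $F$, that is, the set where the $F$-projection $\Pi(x)=S\cap(x+T(x)F)$ has more than one element.

Colombo and Wolenski [9] computed subgradients of $T$ in Hilbert spaces, and gave conditions on $S$ and $F$ that exclude singularities near $S$. This line was continued in [13, 18]. They also pointed out, with reference to the work of Cannarsa and Peirone [8] on the components of the singular set, that much more was known for the Euclidean distance than for $T$. Our subject is this global question. What does $\Sigma$ look like for an arbitrary target, and how does the answer depend on $F$?

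We recall what is known. Lieutier [19] proved that a bounded open subset of Euclidean space is homotopy equivalent to its medial axis. This was extended to Riemannian manifolds in [1]. Cannarsa, Cheng and Fathi [7] treated unbounded sets and Tonelli Hamiltonians, and also proved local contractibility. For problem (1) their hypotheses amount to $\dim X<\infty$ and a $C^2$ boundary of $F$ with positive curvature, which excludes the ball of $\ell_p^n$ for $p\neq2$. For the distance function in a Hilbert space, connectedness properties of $\Sigma$ were obtained in [4, 22, 21]; see [5] for the plane. For $C^1$ strictly convex norms on $\mathbb R^n$, the rectifiability of $\Sigma$ is studied in [10]. It is also known that Voronoi diagrams of non-Euclidean norms on $\mathbb R^3$ have no simple combinatorics [17].

We prove three results.

* For **every** $F\subset\mathbb R^n$, smooth or not, strictly convex or not, the inclusion $\Sigma\subseteq\Omega$ is an isomorphism in Čech cohomology whenever $T$ is bounded (Theorem 3.1).
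* If $F$ is *balanced* (Definition 4.1), then in any Banach space and for any target, $\Sigma$ is an absolute neighborhood retract with the homotopy type of $\overline{\operatorname{co}}\,S\setminus S$. If $T$ is bounded, this is the homotopy type of $\Omega$ (Theorem 4.9). The unit balls of Hilbert spaces, and of the Lebesgue, Sobolev and Schatten spaces with $1<p<\infty$, are balanced. So are all real analytic convex bodies in $\mathbb R^n$.
* There are a $C^\infty$ strictly convex norm on $\mathbb R^3$ and a bounded contractible open set whose medial axis is **not simply connected** (Theorem 5.1).

Thus the cohomological part of Lieutier's theorem holds for all norms on $\mathbb R^n$, whereas the theorem itself does not. Uniform convexity and uniform smoothness are not enough for it. We do not claim that being balanced is necessary.

The proofs in [19, 1] rest on the uniqueness of a gradient flow, and those in [7] on the uniqueness of the maximizer in a Lax–Oleinik operator. Neither is available here. We replace them by an infinite sequence of averaged, nearly optimal steps. Once the resulting deformation is constructed, the homotopy equivalence is deduced as in [7]. The counterexample adapts the clasps of Alexander's horned sphere [2] so that the horns are optimal trajectories.

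Section 2 collects background material. Section 3 treats arbitrary $F$ in finite dimensions, and Section 4 treats balanced $F$. The counterexample is built in Section 5. Section 6 contains examples and remarks.

## 2. Preliminaries

### 2.1. Background in topology

We write $\check H^*$ for Čech (Alexander–Spanier) cohomology, and $\check H_c^*$ for its version with compact supports, which is functorial for proper maps. The following standard results will be used.

**(T1)** If $Y\subseteq\mathbb R^n$, then $\check H^*(Y)$ is the direct limit of the singular cohomology groups of the open neighborhoods of $Y$ [20, §6.6].

**(T2)** If $V\subseteq\mathbb R^n$ is open and $Z$ is closed in $V$, then $H_q(V,V\setminus Z)\cong\check H_c^{n-q}(Z)$ [20, Theorem 6.9.10]. Also $\check H_c^*(Z\times[0,1))=0$, because the one point compactification of $Z\times[0,1)$ is contractible.

**(T3)** (Hanner's criterion [16, Chapter IV].) A metric space $Y$ is an absolute neighborhood retract (ANR) if, for every open cover of $Y$, there are an ANR $W$ and maps $i:Y\to W$, $g:W\to Y$ such that $g\circ i$ is homotopic to the identity, with each track of the homotopy contained in a member of the cover. Open subsets of Banach spaces are ANRs, and ANRs are locally contractible.

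**(T4)** (Loop theorem [15, Chapter 4].) Let $A$ be a connected surface in the boundary of a 3-manifold $M$. If $\pi_1(A)\to\pi_1(M)$ is not injective, then some simple closed curve that is essential in $A$ bounds a properly embedded disc in $M$.

### 2.2. The gauge and the minimal time function

The gauge $\rho(z)=\inf\{t>0:z\in tF\}$ is positively homogeneous, subadditive and Lipschitz. With $\|F\|=\sup_{w\in F}\|w\|$, one has $\|z\|\le\|F\|\rho(z)$. Its subdifferential is

$$\partial\rho(z)=\{\zeta\in X^*:\ \langle\zeta,\cdot\rangle\le\rho,\ \langle\zeta,z\rangle=\rho(z)\}.$$

By subadditivity, $T$ is Lipschitz and

$$T(x-tw)\le T(x)+t\qquad(w\in F,\ t\ge0).\tag{2}$$

At a regular point $x$, all minimizing sequences have the same limit $\pi(x)$, and $\Pi(x)=\{\pi(x)\}$. The optimal velocity is

$$v(x)=\frac{\pi(x)-x}{T(x)}\in\operatorname{bdry}F .$$

If $x_k\to x$, $s_k\in S$ and $\rho(s_k-x_k)-T(x_k)\to0$, then $\{s_k\}$ is minimizing for $x$. In particular, $\pi$ is continuous on the set of regular points.

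**Proposition 2.1.** *Let $z$ be regular and $x=z+t(\pi(z)-z)$ with $0\le t<1$. Then $x$ is regular, $\pi(x)=\pi(z)$, and $T(x)=(1-t)T(z)$.*

*Proof.* For $s\in S$ we have $T(z)\le\rho(s-z)\le\rho(s-x)+tT(z)$, with equalities for $s=\pi(z)$. This gives the value of $T(x)$, and shows that every minimizing sequence for $x$ is minimizing for $z$. □

## 3. The cohomology of $\Sigma$ for general $F$

Only the standing assumptions on $F$ are made in this section.

**Theorem 3.1.** *Let $X=\mathbb R^n$ and $r>0$. The inclusion*

$$\Sigma\cup\{T>r\}\subseteq\Omega$$

*induces an isomorphism in Čech cohomology, with any coefficient group. In particular, if $V$ is a component of $\Omega$ on which $T$ is bounded, then $\Sigma\cap V$ is nonempty and connected, and $\check H^*(\Sigma\cap V)\cong H^*(V)$.*

*Proof.* Put $Y=\Sigma\cup\{T>r\}$. An open neighborhood of $Y$ in $\Omega$ has the form $\Omega\setminus Z$, where $Z$ is closed in $\Omega$ and consists of regular points with $T\le r$. Consider the continuous map

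$$\varphi:Z\times[0,1)\to\Omega,\qquad\varphi(z,t)=z+t(\pi(z)-z).$$

We claim that $\varphi$ is proper. Suppose $x_k=\varphi(z_k,t_k)\to x\in\Omega$. Then

$$\|z_k-x_k\|\le r\|F\|,\qquad T(z_k)\ge T(x_k),\qquad 1-t_k\ge T(x_k)/r .$$

Since $T(x_k)\to T(x)>0$, a subsequence of $(z_k,t_k)$ converges in $Z\times[0,1)$, as claimed.

Hence the image $Z'$ of $\varphi$ is closed in $\Omega$. It contains $Z$, and it misses $Y$ by Proposition 2.1. The sets $\Omega\setminus Z'$ obtained in this way are therefore cofinal among the neighborhoods of $Y$.

Apply the claim to $Z'$. By Proposition 2.1 we get a proper map $Z'\times[0,1)\to Z'$, whose composition with the proper map $z\mapsto(z,0)$ is the identity. So the identity of $\check H_c^*(Z')$ factors through the zero group. By (T2), $H_*(\Omega,\Omega\setminus Z')=0$, and thus $H^*(\Omega)\to H^*(\Omega\setminus Z')$ is an isomorphism. Now use (T1).

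For the last assertion take $r\ge\sup_VT$, and note that cohomology splits over the components of $\Omega$. □

## 4. The case where $F$ is balanced

### 4.1. Balanced sets

The following condition compares the distance of $w$ from a supporting hyperplane at $v$ with the distance of $v$ from a supporting hyperplane at $w$.

**Definition 4.1.** The set $F$ is *balanced* if there is $K\ge1$ such that

$$1-\langle\zeta,w\rangle\le K\,(1-\langle\xi,v\rangle)\tag{3}$$

for all $v,w\in\operatorname{bdry}F$, $\zeta\in\partial\rho(v)$ and $\xi\in\partial\rho(w)$.

No central symmetry of $F$ is implied by this term. Conditions of this kind appear in finite dimensions as quasisymmetric convexity [6] and as the engulfing property [12], where power estimates like the next ones are familiar.

**For the rest of Section 4, $F$ is balanced**, and we set $\alpha=1/(2K)$ and $\beta=1/(1+K)$.

**Proposition 4.2.** *Let $v\in\operatorname{bdry}F$, $\zeta\in\partial\rho(v)$, $w\in F$, and $D=1-\langle\zeta,w\rangle$. Then*

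$$\rho(v+tw)\le1+t-(1-t^\alpha)\,tD\qquad(0\le t\le1),\tag{4}$$

$$\|w-v\|\le3\|F\|\,D^\beta.\tag{5}$$

*Proof.* Given $u\in X$, put $z(t)=v+tu$ and $g(t)=\rho(z(t))-\langle\zeta,z(t)\rangle$. The function $g$ is convex and nonnegative. For almost every $t>0$ it is differentiable and $z(t)\neq0$. For such $t$ and $\xi\in\partial\rho(z(t))$ we have $g'(t)=\langle\xi-\zeta,u\rangle$, and so $tg'(t)-g(t)=1-\langle\xi,v\rangle$. Applying (3) to $v$ and $z(t)/\rho(z(t))$, in both orders, gives

$$\frac{g(t)}{K\rho(z(t))}\le tg'(t)-g(t)\le\frac{Kg(t)}{\rho(z(t))}.\tag{6}$$

Take $u=w$. On $(0,1]$ we have $\rho(z(t))\le2$, so $t^{-1-\alpha}g(t)$ is nondecreasing there. Since $g(1)\le D$, we get $g(t)\le t^{1+\alpha}D$, which is (4).

For (5), suppose first that $w\in\operatorname{bdry}F$ and take $u=w-v$. For $t\ge1$, convexity gives $\rho(z(t))\ge1$, so (6) yields $g(t)\le t^{1+K}g(1)=t^{1+K}D$. Hence $\rho(z(t))\le1+t^{1+K}D$, and

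$$t\|w-v\|\le\|z(t)\|+\|v\|\le\|F\|(2+t^{1+K}D).$$

Choose $t=D^{-\beta}$ if $0<D\le1$, and let $t\to\infty$ if $D=0$. The case $D>1$ is trivial. If $w\in\operatorname{int}F$, apply this result to the boundary point $v+\lambda(w-v)$, $\lambda>1$, for which $D$ is replaced by $\lambda D$. □

By (4), $\rho$ is Fréchet differentiable away from $0$. We write $Jz$ for its derivative at $z$. As for any Fréchet differentiable convex function, $J$ is norm continuous. Applying (5) at the normalized midpoint of $w_1,w_2\in F$ gives the uniform convexity estimate

$$\|w_1-w_2\|\le6\|F\|\,\big(2-\rho(w_1+w_2)\big)^\beta.\tag{7}$$

The next result identifies $\Sigma$ with the nondifferentiability set of $T$ in $\Omega$. For norms the equivalence is classical; see [11].

**Proposition 4.3.** *A point $x\in\Omega$ is regular if and only if $T$ is Fréchet differentiable at $x$. In that case, whenever $x_k\to x$ and $0\ne u_k\to0$,*

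$$T(x_k+u_k)\ge T(x_k)-\langle Jv(x),u_k\rangle-o(\|u_k\|).\tag{8}$$

*Proof.* Let $x$ be regular. Choose $s_k\in S$ with $\rho(s_k-x_k-u_k)\le T(x_k+u_k)+\|u_k\|^2$. Then $s_k\to\pi(x)$, and by convexity

$$\rho(s_k-x_k-u_k)\ge T(x_k)-\langle J(s_k-x_k),u_k\rangle .$$

This proves (8). Together with $T(x+u)\le\rho(\pi(x)-x-u)$, it gives differentiability.

Conversely, let $DT(x)=-\zeta$. By (2), $\langle\zeta,\cdot\rangle\le\rho$. Write a minimizing sequence as $s_k=x+R_kv_k$ with $\rho(v_k)=1$. For $0<t<T(x)$ we have $T(x+tv_k)\le R_k-t$. Letting $k\to\infty$ and then $t\to0$, we find $\langle\zeta,v_k\rangle\to1$. Thus $\rho(v_j+v_k)\to2$, and $\{v_k\}$ converges by (7). □

### 4.2. The defect

For $x\in\Omega$, $r>0$ and $w\in F$, define

$$d_r(x,w)=\frac{T(x)+r-T(x-rw)}{r},\qquad h_r(x)=\inf_{w\in F}d_r(x,w).$$

By (2), $d_r(x,w)\ge0$ and $r\,d_r(x,w)$ is nondecreasing in $r$. The choice $w=0$ shows that $h_r\le1$. Moreover $d_r(x,w)$ is continuous in $(x,r)$, uniformly in $w$, so $h_r(x)$ is continuous in $(x,r)$.

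The *cut time* $\tau(x)\in[0,\infty]$ is thus well defined by the rule

$$h_r(x)=0\iff r\le\tau(x),$$

and it is upper semicontinuous. In particular, the set

$$U=\{x\in\Omega:\ \tau(x)<\infty\}$$

is open. Its complement in $\Omega$ corresponds to the Aubry set of [7].

The following lemma is the key estimate. It says that nearly optimal velocities can be averaged with a small *relative* loss, provided that the average is followed for only half of the time.

**Lemma 4.4.** *Let $x\in\Omega$ and $r>0$ satisfy $\omega:=(r/T(x))^\alpha\le1/2$. For every convex combination $\bar w=\sum\lambda_iw_i$ of points of $F$,*

$$d_{r/2}(x,\bar w)\le\frac1{1-\omega}\sum\lambda_i\,d_r(x,w_i).\tag{9}$$

*Proof.* Write an arbitrary $s\in S$ as $s=x+Rv$, where $\rho(v)=1$ and $R\ge T(x)$. For $w\in F$, (4) gives

$$T(x-rw)\le R\,\rho\big(v+\tfrac rRw\big)\le R+r-(1-\omega)\,r\,(1-\langle Jv,w\rangle).$$

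Therefore

$$(1-\omega)(1-\langle Jv,w\rangle)\le d_r(x,w)+\frac{R-T(x)}r.\tag{10}$$

Let $\bar d$ be the right side of (9). Averaging (10) over the $w_i$, we obtain

$$\rho\big(s-x+\tfrac r2\bar w\big)\ge R+\tfrac r2\langle Jv,\bar w\rangle\ge R+\tfrac r2(1-\bar d)-\frac{R-T(x)}{2(1-\omega)}\ge T(x)+\tfrac r2(1-\bar d).$$

Take the infimum over $s$. □

**Lemma 4.5.** *Suppose $0<r\le\tau(x)$ and $r<\infty$.*

(a) *The point $x$ is regular, and $d_r(x,w_j)\to0$ implies $w_j\to v(x)$.*

(b) *The point $y=x-rv(x)$ satisfies $T(y)=T(x)+r$ and $\tau(y)=\tau(x)-r$. If $\tau(y)>0$, then $v(y)=v(x)$.*

*In particular, $\tau=0$ on $\Sigma$.*

*Proof.* (a) Sequences with $d_r(x,w_j)\to0$ exist, and they keep this property when $r$ is decreased. So we may assume $\omega\le1/2$. Let $s_k=x+R_kv_k$, $\rho(v_k)=1$, be minimizing. By (10) and (5), $\|w_j-v_k\|\to0$ as $j,k\to\infty$. Hence the two sequences converge, to the same limit.

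(b) By (a), $d_r(x,v(x))=0$. This gives the value of $T(y)$ and shows that $\pi(x)\in\Pi(y)$. If $\tau(y)>0$, then $y$ is regular, and so $v(y)=v(x)$. It follows that for $t>0$, each of the conditions $t\le\tau(y)$ and $r+t\le\tau(x)$ is equivalent to $T(y-tv(x))=T(y)+t$. □

### 4.3. Propagation of singularities

Fix $\kappa\in(0,1/2)$ so small that

$$3\sum_{k\ge0}(2^{1-k}\kappa)^\alpha\le\frac12,\tag{11}$$

and let $\mathcal D=\{(x,r):x\in\Omega,\ 0<r\le\kappa T(x)\}$. On $\mathcal D$ we have $\omega=(r/T(x))^\alpha\le1/6$.

**Lemma 4.6.** *There is a continuous map $w:\mathcal D\to F$, equal to $v(x)$ when $h_r(x)=0$, such that $x'=x-\frac r2w(x,r)$ satisfies*

$$T(x')\ge T(x)-\frac r2,\qquad h_{r/2}(x')\ge(1-3\omega)\,h_r(x).\tag{12}$$

*In particular, $(x',r/2)\in\mathcal D$.*

*Proof.* The sets

$$\{(x,r)\in\mathcal D:\ d_r(x,u)<(1+\omega)h_r(x)\},\qquad u\in F,$$

form an open cover of $\mathcal D_+=\{(x,r)\in\mathcal D:h_r(x)>0\}$. Take a locally finite partition of unity $\{\lambda_u\}$ subordinate to it. Put $w=\sum\lambda_u\,u$ on $\mathcal D_+$, and $w(x,r)=v(x)$ elsewhere.

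To check continuity at a point with $h_r(x)=0$, let $(x_j,r_j)\to(x,r)$. Each $w(x_j,r_j)$ is a convex combination of points $u$ with $d_{r_j}(x_j,u)\le2h_{r_j}(x_j)$. For these points $d_r(x,u)$ tends to zero uniformly as $j\to\infty$. By Lemma 4.5(a) they tend uniformly to $v(x)$, and so does $w(x_j,r_j)$.

Lemma 4.4 gives, with $w=w(x,r)$,

$$d_{r/2}(x,w)\le\frac{1+\omega}{1-\omega}\,h_r(x)\le2 .$$

The first inequality in (12) follows. For every $u\in F$,

$$d_{r/2}(x,w)+d_{r/2}(x',u)=2\,d_r\Big(x,\frac{w+u}2\Big)\ge2h_r(x).$$

Hence $h_{r/2}(x')\ge\frac{1-3\omega}{1-\omega}h_r(x)$, which implies the second. □

**Theorem 4.7.** *Let $F$ be balanced. There is a continuous map $G:\Omega\times[0,\infty)\to\Omega$ with $G(x,t)\in x-tF$ such that*

$$G(x,t)=x-tv(x)\quad\text{if }0<t\le\tau(x),\qquad G(x,t)\in\Sigma\quad\text{if }t>\tau(x).\tag{13}$$

*Proof.* *Step 1: short times.* Given $(x,r)\in\mathcal D$, define

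$$x_0=x,\qquad r_k=2^{-k}r,\qquad x_{k+1}=x_k-r_{k+1}w(x_k,r_k).$$

All the pairs $(x_k,r_k)$ belong to $\mathcal D$, and $T(x_k)\ge T(x)-r\ge T(x)/2$. The limit

$$\Psi(x,r)=\lim_kx_k=x-r\sum_{k\ge0}2^{-k-1}w(x_k,r_k)$$

lies in $\Omega\cap(x-rF)$, and it is continuous in $(x,r)$ because the series converges uniformly. It extends continuously by $\Psi(x,0)=x$.

If $r\le\tau(x)$, Lemma 4.5(b) shows inductively that $w(x_k,r_k)=v(x)$ for all $k$. So $\Psi(x,r)=x-rv(x)$.

Suppose $r>\tau(x)$. Since $(r_k/T(x_k))^\alpha\le(2^{1-k}\kappa)^\alpha$, (11) and (12) give

$$h_{r_k}(x_k)\ge\tfrac12h_r(x)>0\qquad\text{for all }k.$$

If $y=\Psi(x,r)$ were regular, then (8) at $y$, with $u_k=-r_kv(y)$, would give $h_{r_k}(x_k)\to0$. Thus $y\in\Sigma$.

*Step 2: all times.* Put

$$y_0=x,\qquad y_{n+1}=\Psi(y_n,\kappa T(y_n)),\qquad t_n=\big((1+\kappa)^n-1\big)T(x).$$

For $t=t_n+\lambda(t_{n+1}-t_n)$ with $0\le\lambda\le1$, define

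$$G(x,t)=\Psi\big(y_n,\lambda\kappa T(y_n)\big).$$

This map is continuous. By (2), $\kappa T(y_n)\le t_{n+1}-t_n$, and so $G(x,t)\in x-tF$.

As long as $t_n\le\tau(x)$, Step 1 and Lemma 4.5(b) show that $y_n$ lies on the prolongation of the optimal trajectory through $x$, with $T(y_n)=T(x)+t_n$ and $\tau(y_n)=\tau(x)-t_n$. Then $G(x,t)=\Psi(y_n,t-t_n)$ on $[t_n,t_{n+1}]$, and (13) holds on this interval. At the first $n$ with $t_n>\tau(x)$ we therefore have $y_n\in\Sigma$. From then on $G(x,t)$ stays in $\Sigma$, by Step 1 and because $\tau=0$ on $\Sigma$. □

### 4.4. The homotopy type of $\Sigma$

We first identify the homotopy type of $U$. Let $C=\overline{\operatorname{co}}\,S$.

**Proposition 4.8.** *The set $C\setminus S$ is a deformation retract of $U$.*

*Proof.* By (7) and the convexity of $C$, every point outside $C$ is regular for the target $C$. The $F$-projection $P:X\to C$ is thus single valued and continuous, and it is constant on each segment $[x,P(x)]$. It suffices to prove that $U=P^{-1}(C\setminus S)$, since these segments then provide the deformation.

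Suppose $\tau(x)=\infty$, and let $s=\pi(x)$ and $v=v(x)$. Then $T(s-Rv)=R$ for all $R\ge T(x)$. So $\rho(v+(c-s)/R)\ge1$ for all $c\in S$. Letting $R\to\infty$, we obtain

$$\langle Jv,c-s\rangle\ge0\tag{14}$$

for all $c\in S$, and hence for all $c\in C$. Therefore $\rho(c-x)\ge\langle Jv,c-x\rangle\ge\rho(s-x)$ on $C$, and $P(x)=s\in S$.

Conversely, let $x\in\Omega$ and $P(x)=s\in S$. Then $T(x)=\rho(s-x)$, and (14), with $v=(s-x)/T(x)$, is the first order optimality condition for $s$. For $c\in S$ and $r>0$ it gives $\rho(c-x+rv)\ge\langle Jv,c-x+rv\rangle\ge T(x)+r$. Thus $\tau(x)=\infty$. □

**Theorem 4.9.** *Let $X$ be a Banach space, let $F$ be balanced, and let $S$ be nonempty and closed. Then:*

(a) *the inclusion $\Sigma\subseteq U$ is a homotopy equivalence, and hence $\Sigma$ is homotopy equivalent to $\overline{\operatorname{co}}\,S\setminus S$;*

(b) *if $V$ is a component of $\Omega$ on which $T$ is bounded, then $\Sigma\cap V\subseteq V$ is a homotopy equivalence;*

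(c) *$\Sigma$ is an ANR, and in particular is locally contractible.*

*Proof.* (a) The function $\tau$ is locally bounded on $U$, so a partition of unity gives a continuous $\theta>\tau$ on $U$. Put $H(x,\lambda)=G(x,\lambda\theta(x))$ for $0\le\lambda\le1$. By (13) and Lemma 4.5, $H$ takes its values in $U$, and

$$H(x,0)=x,\qquad H(U\times\{1\})\subseteq\Sigma,\qquad H(\Sigma\times[0,1])\subseteq\Sigma .$$

So $H(\cdot,1)$ is a homotopy inverse of the inclusion. Now apply Proposition 4.8.

(b) If $x\in V$ and $\tau(x)=\infty$, then the half line $x-tv(x)$, $t\ge0$, lies in $V$ and $T$ is unbounded on it. Hence $V$ is a component of $U$, and (a) applies.

(c) Given an open cover of $\Sigma$, choose open balls $B_j\subseteq\Omega$ covering $\Sigma$ such that each $B_j\cap\Sigma$ lies in a member of the cover. The function

$$\varepsilon(x)=\frac1{2\|F\|}\,\sup_j\min\{1,\operatorname{dist}(x,X\setminus B_j)\}$$

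is continuous, and it is positive on $\Sigma$. For $x\in\Sigma$, the set $x-\varepsilon(x)F$ lies in some $B_j$. The set $W=\{x\in\Omega:\tau(x)<\varepsilon(x)\}$ is an open neighborhood of $\Sigma$, and $g(x)=G(x,\varepsilon(x))$ maps $W$ into $\Sigma$. On $\Sigma$, the homotopy $G(x,\lambda\varepsilon(x))$ joins the identity to $g$, and each of its tracks lies in some $B_j\cap\Sigma$. Now use (T3). □

**Corollary 4.10.** *Let $F$ be balanced. For each component $V$ of $U$, the set $\Sigma\cap V$ is path connected, and $\sup_{\Sigma\cap V}T=\sup_VT$.*

*Proof.* The first assertion follows from Theorem 4.9(a). If $x\in V$ and $t>\tau(x)$, then $G(x,t)\in\Sigma\cap V$, and $T(G(x,t))\to T(x)+\tau(x)$ as $t\downarrow\tau(x)$. □

## 5. A counterexample with smooth $F$

**Theorem 5.1.** *There are a centrally symmetric, strictly convex body $F\subset\mathbb R^3$ with $C^\infty$ boundary and a bounded contractible open set $\Omega\subset\mathbb R^3$ such that, for $S=\mathbb R^3\setminus\Omega$, the set $\Sigma$ contains a loop that is not null-homotopic in $\Sigma$. The Gauss curvature of $\operatorname{bdry}F$ is positive outside a compact set of zero length.*

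By Theorem 3.1, this set $\Sigma$ has the Čech cohomology of a point.

The idea is as follows. A point with two $F$-projections is the apex of an arch made of two optimal trajectories. If both velocities lie in a flat piece of $\operatorname{bdry}F$, then an arbitrarily small change of $F$ allows us to replace this arch by two linked arches of the same kind. We repeat this indefinitely. In the limit all the trajectories consist of regular points, and their complement is not simply connected.

### 5.1. Convex functions with flat pieces

Let $I_1,\dots,I_k$ be compact segments in $\mathbb R^2$. A $C^\infty$ convex function on $\mathbb R^2$ is *adapted* to them if it coincides near each $I_i$ with an affine function $\ell_i$, and the $\ell_i$ are pairwise distinct. In that case

$$\ell_i>\ell_j\quad\text{on }I_i\qquad(j\ne i),\tag{15}$$

because $\ell_i-\ell_j$ is a nonzero affine function that is nonnegative near $I_i$.

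By *mollifying* we mean convolving with a smooth radial probability density of small support. This preserves convexity, and it does not change a function near a compact set in a neighborhood of which the function is affine.

**Lemma 5.2.** *Suppose some function is adapted to $I_1,\dots,I_k$, and let $E$ be a compact set disjoint from these segments. Then there is a $C^\infty$ convex function on $\mathbb R^2$ that is affine near each $I_i$ and has positive definite Hessian on $E$.*

*Proof.* Let $\Lambda=\max_i\ell_i$. Given $y\in E$, choose $j$ with $\Lambda(y)=\ell_j(y)$. Choose an open disc, with center $c$ and radius $R$, that contains $I_j$ and whose closure misses $y$. For small $\delta>0$, the function $q=\ell_j+\delta(|\cdot-c|^2-R^2)$ satisfies $q(y)>\Lambda(y)$, and by (15) it satisfies $q<\Lambda$ on every $I_i$. Mollifying $\max\{\Lambda,q\}$ gives a convex function that is affine near each $I_i$ and has positive definite Hessian near $y$. By compactness, a finite sum of such functions does the job. □

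### 5.2. A sequence of arches

Write points of $\mathbb R^3$ as $(y,z)$ with $y\in\mathbb R^2$. Let

$$Q=(-5,5)^2\times(-20,20),$$

and call the face $z=-20$ of $\overline Q$ the *floor*. The *leg* of a point of $Q$ is the closed vertical segment joining it to the floor. Let $m$ be the circle

$$m=\{(y,-10):\ |y-(\tfrac14,0)|=\tfrac14\}.$$

Stage $N$ of the construction consists of a $C^\infty$ convex function $L_N$ on $\mathbb R^2$ and, for each word $\sigma\in\{0,1\}^N$, a point $a_\sigma\in\mathbb R^3$ and a nondegenerate segment $I_\sigma=[y_{\sigma0},y_{\sigma1}]\subset\mathbb R^2$. We put

$$s_{\sigma i}=a_\sigma+\big(y_{\sigma i},\,L_N(y_{\sigma i})-1\big),\qquad i=0,1 .$$

The *arch* $\Gamma_\sigma$ is the union of the two segments $[a_\sigma,s_{\sigma i}]$ and the legs of the two points $s_{\sigma i}$. Let $\Gamma^N$ be the union of the arches of stage $N$. We require the following.

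**(C1)** $L_N$ is adapted to the segments $I_\sigma$. We write $\ell_\sigma$ for the corresponding affine functions.

**(C2)** If $\sigma\ne\sigma'$ and $i\in\{0,1\}$, then $s_{\sigma'i}-a_\sigma$ lies strictly below the graph of $L_N-1$.

**(C3)** The arches are pairwise disjoint, and $m$ is not null-homotopic in $\overline Q\setminus\Gamma^N$.

At stage $0$ take $L_0=0$, $a_\emptyset=0$, $y_0=(\frac14,0)$ and $y_1=(-\frac14,0)$. Condition (C3) holds because $m$ encircles exactly one leg.

We say that the step from $N$ to $N+1$ has *size less than* $\mu_N$ if the distances $|a_{\sigma i}-a_\sigma|$ and $|y_{\sigma ij}-y_{\sigma i}|$, and the $C^{N+2}$ norm of $L_{N+1}-L_N$ on $\{|y|\le4\}$, are all less than $\mu_N$. We shall always have $\mu_N\le4^{-N}\mu$, where $\mu>0$ is a small constant.

Consequently all arches stay close to $\Gamma^0$ and miss $m$, and $\ell_\sigma(0)\le L_N(0)<1$. The points $s_{\sigma0}$ and $s_{\sigma1}$ lie in the nonvertical plane

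$$\mathcal P_\sigma=a_\sigma+\operatorname{graph}(\ell_\sigma-1).$$

The apex $a_\sigma$ is above this plane and the legs are below it. So each arch is a simple polygonal arc with its ends on the floor.

**Proposition 5.3.** *Given stage $N$ and any $\mu_N\in(0,4^{-N}\mu]$, there is a step of size less than $\mu_N$ to a stage $N+1$ satisfying* (C1)–(C3). *Moreover*

$$L_{N+1}=(1-\varepsilon_N)L_N+\varepsilon_Nf_N,\qquad0<\varepsilon_N\le2^{-N-1},\tag{16}$$

*where $f_N$ is $C^\infty$ and convex, with positive definite Hessian at each point of $\{|y|\le2\}$ whose distance from the new segments is at least $2^{-N}$.*

*Proof.* We first choose a small $\lambda\in(0,1)$, then $f=f_N$, and finally a small $\varepsilon=\varepsilon_N$.

*Step 1: the new points.* Fix $\sigma$, and let $e=(y_{\sigma0}-y_{\sigma1})/2$. Use affine coordinates $(\xi,\eta)$ in $\mathbb R^2$ centered at the midpoint of $I_\sigma$, with first basis vector $e$, and with second basis vector orthogonal to $e$ and of length $\lambda$. In these coordinates $y_{\sigma0}=(1,0)$ and $y_{\sigma1}=(-1,0)$. Define

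$$y_{\sigma00}=(1,-3),\quad y_{\sigma01}=(1,1),\quad y_{\sigma10}=(-1,-1),\quad y_{\sigma11}=(-1,3),$$

$$a_{\sigma0}=a_\sigma,\qquad a_{\sigma1}=a_\sigma+\lambda\,\big(e,\langle\nabla\ell_\sigma,e\rangle\big).$$

The rectangle $B_\sigma=\{|\xi|\le1,\ |\eta|\le3\}$ lies within distance $3\lambda$ of $I_\sigma$. So for small $\lambda$ we have $L_N=\ell_\sigma>\ell_{\sigma'}$ near $B_\sigma$, for all $\sigma'\neq\sigma$.

*Step 2: the new function.* Consider the convex function

$$p_\sigma(\xi,\eta)=\big|\xi-(1-\tfrac\lambda3)\eta\big|+4\max\big\{0,\ |\xi+\eta|-2-\tfrac\lambda2\big\}.$$

It equals $\xi-(1-\frac\lambda3)\eta$ near $I_{\sigma0}$, and the negative of this near $I_{\sigma1}$. Also

$$p_\sigma(1,1)=\tfrac\lambda3<\tfrac{2\lambda}3=p_\sigma(1-\lambda,1),\qquad p_\sigma(1,-3)=4-\lambda<4=p_\sigma(1-\lambda,-3).$$

Since $p_\sigma$ is even in $(\xi,\eta)$, the function $p=p_\sigma$ satisfies

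$$p(y_{\sigma0j})<p(y_{\sigma0j}-\lambda e),\qquad p(y_{\sigma1j})<p(y_{\sigma1j}+\lambda e)\qquad(j=0,1).\tag{17}$$

For small $\delta>0$, the convex function $\max_\sigma(\ell_\sigma+\delta p_\sigma)$ equals $\ell_\sigma+\delta p_\sigma$ near each $B_\sigma$. Mollifying it gives a function $f$ that is adapted to the $2^{N+1}$ new segments and is such that $p=f-\ell_\sigma$ satisfies (17) for each $\sigma$. Adding a small multiple of a function from Lemma 5.2 preserves these properties and gives the required Hessian.

Define $L_{N+1}$ by (16). For small $\lambda$ and $\varepsilon$, the step has size less than $\mu_N$ and (C1) holds.

*Step 3: verification of* (C2). For two new words with different parents, (C2) follows by continuity from (C2) at stage $N$. For two words with the same parent $\sigma$, write $y=y_{\sigma0j}$. Then

$$s_{\sigma0j}-a_{\sigma1}=\big(y-\lambda e,\ L_{N+1}(y)-\lambda\langle\nabla\ell_\sigma,e\rangle-1\big).$$

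This point is strictly below the graph of $L_{N+1}-1$ exactly when

$$(L_{N+1}-\ell_\sigma)(y)<(L_{N+1}-\ell_\sigma)(y-\lambda e).$$

Since $L_{N+1}-\ell_\sigma=\varepsilon(f-\ell_\sigma)$ on $B_\sigma$, this holds for every $\varepsilon>0$ by the first inequality in (17). The second inequality deals with $s_{\sigma1j}-a_{\sigma0}$ in the same way.

*Step 4: the two new arches are linked.* Close each of $\Gamma_{\sigma0}$ and $\Gamma_{\sigma1}$ by the segment on the floor that joins its ends. We claim that the resulting polygons are disjoint and have linking number $\pm1$. These properties are stable under small perturbations, so it suffices to check them for $\varepsilon=0$.

In that case the four points $s_{\sigma ij}$ lie in $\mathcal P_\sigma$. Take affine coordinates in $\mathbb R^3$ with origin $a_\sigma$ in which $a_\sigma+(y,\ell_\sigma(y)-1)$ has coordinates $(\xi,\eta,1)$, where $(\xi,\eta)$ are the coordinates of $y$. Then $a_{\sigma1}=(\lambda,0,0)$. The first polygon bounds a disc made of the triangle

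$$\{(t,t\eta,t):\ 0\le t\le1,\ -3\le\eta\le1\}$$

and the vertical wall below its base. The upper segments of the second polygon are

$$(\lambda-t,\,-t,\,t)\qquad\text{and}\qquad(\lambda-t,\,3t,\,t),\qquad0\le t\le1 .$$

Both cross the plane of the triangle transversally at $t=\lambda/2$. The first crossing is interior to the triangle, and the second is outside it. The rest of the second polygon lies vertically below $[s_{\sigma10},s_{\sigma11}]$. This segment of $\mathcal P_\sigma$ is disjoint from the base of the triangle, so there are no other intersections with the disc. The claim follows.

*Step 5: verification of* (C3). Before choosing $\lambda$, fix disjoint regular neighborhoods $V_\sigma$ of the arcs $\Gamma_\sigma$ in $\overline Q$, all missing $m$. Each $V_\sigma$ is a solid cylinder with core $\Gamma_\sigma$. Its boundary consists of two end discs on the floor and a lateral annulus $A_\sigma$. For small $\lambda$ and $\varepsilon$, the two polygons of Step 4 lie in $V_\sigma\setminus A_\sigma$, and their closing segments lie in different end discs. In particular, all the new arches are disjoint.

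Let $W$ be the closure of $\overline Q\setminus\bigcup_\sigma V_\sigma$, which is a deformation retract of $\overline Q\setminus\Gamma^N$. Let $M_\sigma=V_\sigma\setminus(\Gamma_{\sigma0}\cup\Gamma_{\sigma1})$. Then $\overline Q\setminus\Gamma^{N+1}$ is obtained by gluing the $M_\sigma$ to $W$ along the annuli $A_\sigma$.

The map $\pi_1(A_\sigma)\to\pi_1(W)$ is injective, since a generator has linking number $\pm1$ with $\Gamma_\sigma$ closed up under the floor.

The map $\pi_1(A_\sigma)\to\pi_1(M_\sigma)$ is injective too. Otherwise (T4) gives a disc in $M_\sigma$ that cuts $V_\sigma$ into two balls, each containing one end disc. Each ball then contains one of the polygons of Step 4 and misses the other. Their linking number is thus zero, a contradiction.

By van Kampen's theorem, $\pi_1(\overline Q\setminus\Gamma^{N+1})$ arises from $\pi_1(W)$ by finitely many free products with amalgamation along injective maps. So $\pi_1(W)$ injects into it, and $m$ is still not null-homotopic. □

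### 5.3. Passage to the limit

*Proof of Theorem 5.1.* Apply Proposition 5.3 repeatedly. At each stage (C2) consists of finitely many strict inequalities. We choose the later $\mu_N$ so small that the total of all later changes uses less than half of the margin in each of them.

The functions $L_N$ converge on $\{|y|\le4\}$, with all derivatives, to a convex function $L$ whose $C^2$ norm is at most $2\mu$. For every infinite word $\theta\in\{0,1\}^{\mathbb N}$, the points $a_\sigma$, $y_\sigma$ and $s_\sigma$ converge along the initial parts $\sigma$ of $\theta$, uniformly in $\theta$. The limits depend continuously on $\theta$ and satisfy $s_\theta=a_\theta+(y_\theta,L(y_\theta)-1)$. Furthermore,

$$s_{\theta'}-a_\theta\ \text{ lies strictly below the graph of }L-1\qquad(\theta'\ne\theta).\tag{18}$$

The sets $\Gamma^N$ converge in the Hausdorff metric to the compact set $\Gamma$ formed by the segments $[a_\theta,s_\theta]$ and the legs of the points $s_\theta$. A null-homotopy of $m$ in $\overline Q\setminus\Gamma$ would miss $\Gamma^N$ for large $N$. Hence, by (C3),

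$$m\ \text{ is not null-homotopic in }\ Q\setminus\Gamma.\tag{19}$$

*The set $F$.* For every $N$, the compact set $Y=\{y_\theta\}$ is covered by $2^{N+1}$ discs of radius $2\cdot4^{-N}\mu$. So it has zero length. If $|y|\le2$ and $y\notin Y$, then $f_N$ has positive definite Hessian at $y$ for large $N$. By (16), $L$ is the sum of a convex function and a positive multiple of $f_N$. Thus the Hessian of $L$ is positive definite on $\{|y|\le2\}\setminus Y$.

Let $F_0$ be a $C^\infty$ convex body of revolution about the $z$-axis, symmetric in the plane $z=0$, with equator $\{|y|=4\}$. We take it so that its boundary contains the two discs $\{|y|\le1,\ z=\pm1\}$ and has positive curvature elsewhere. Its lower boundary is the graph of $\psi-1$, where $\psi$ is convex and vanishes for $|y|\le1$. Let $\chi$ be a smooth function equal to $1$ on $\{|y|\le2\}$ and supported in $\{|y|<3\}$.

Define $F$ by replacing the lower boundary of $F_0$ with the graph of $\psi+\chi L-1$, and the upper boundary with the reflection of this graph in the origin. If $\mu$ is small, the Hessian of $\psi+\chi L$ is positive definite on $\{|y|<4\}\setminus Y$. Since $Y$ contains no segment, $F$ is strictly convex, and it has all the properties stated in the theorem. We record that

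$$\{|y|\le4,\ z=0\}\subset F\subset\{|y|\le4,\ |z|\le2\},\tag{20}$$

and that over $\{|y|\le1\}$ the lower boundary of $F$ is the graph of $L-1$.

*The set $\Omega$.* Let $\Omega$ be $Q$ with the legs of all the points $s_\theta$ removed. It is bounded and open. It is contractible, because vertical motion deforms it onto the square $Q\cap\{z=10\}$.

We have $a_\theta+F\subset Q$, and the horizontal part of each $s_{\theta'}-a_\theta$ has length less than $1$. So (18) shows that $(a_\theta+F)\cap S=\{s_\theta\}$, where $s_\theta$ is a boundary point of $a_\theta+F$. Thus $a_\theta$ is regular and $\pi(a_\theta)=s_\theta$. By Proposition 2.1, all points of $\Gamma\cap\Omega$ are regular. Therefore

$$\Sigma\subseteq Q\setminus\Gamma.\tag{21}$$

*The loop.* In the slab $|z+10|\le3$, the target $S$ is the product of a closed set $E\subset\mathbb R^2$ and an interval. The set $O=\mathbb R^2\setminus E$ lies in $(-5,5)^2$, and $m\subset O\times\{-10\}\subset Q\setminus\Gamma$. For $y\in O$, (20) gives

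$$T(y,-10)=\tfrac14\operatorname{dist}(y,E)\le\tfrac54,$$

and every Euclidean nearest point $y'\in E$ of $y$ gives an element $(y',-10)$ of $\Pi(y,-10)$. So the Euclidean medial axis of $O$, placed at height $-10$, is contained in $\Sigma$.

By Lieutier's theorem in the Euclidean plane, or by Theorem 4.9(b), $m$ is freely homotopic in $O\times\{-10\}$ to a loop in this medial axis. By (19) the new loop is not null-homotopic in $Q\setminus\Gamma$. By (21) it is not null-homotopic in $\Sigma$. □

## 6. Examples

1) Let $X$ be a Hilbert space. Suppose there are $c,c'>0$ such that

$$c\|w-v\|^2\le\langle n,v-w\rangle\le c'\|w-v\|^2$$

for all $v,w\in\operatorname{bdry}F$ and every unit outer normal $n$ at $v$. These are the uniformly strictly convex, $\mathcal C^{1,+}$ velocity sets considered in [9]. For the corresponding $\zeta\in\partial\rho(v)$ we have $1-\langle\zeta,w\rangle=\langle n,v-w\rangle/\langle n,v\rangle$, and $\langle n,v\rangle$ lies between two positive constants. So $F$ is balanced.

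2) The unit ball of any real $L^p$ space, $1<p<\infty$, is balanced. Indeed, let

$$b(s,t)=|s|^p-|t|^p-p\,|t|^{p-1}\operatorname{sgn}(t)\,(s-t).$$

This function is homogeneous of degree $p$ and positive for $s\ne t$. The ratio $b(s,t)/b(t,s)$ tends to $1$ as $s/t\to1$, so by compactness it is bounded by a constant $K_p$. For unit vectors $v$ and $w$ one has $\int b(w,v)=p\,(1-\langle Jv,w\rangle)$, and (3) follows by integration.

3) Condition (3) involves only the plane spanned by $v$ and $w$. It therefore holds for closed subspaces of $L^p$, such as the Sobolev spaces $W^{k,p}$ with the norm $(\sum_{|\gamma|\le k}\|D^\gamma u\|_p^p)^{1/p}$. It also holds for the Schatten classes $S_p$, $1<p<\infty$, because each real two dimensional subspace of $S_p$ is isometric to a subspace of an $L^p$ space [14, Corollary 1.5].

4) A constant drift can be added to balanced dynamics. If $c\in\operatorname{int}F$, passing from $F$ to $F-c$ divides $1-\langle\zeta,w\rangle$ by $1-\langle\zeta,c\rangle$, which lies between two positive constants. So $F-c$ is balanced when $F$ is.

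5) Let $F\subset\mathbb R^n$ have a $C^\infty$ boundary with which no line has contact of infinite order. This is the case if the boundary is real analytic. Then $F$ is balanced, so contact of infinite order cannot be avoided in Theorem 5.1.

To see this, suppose that the ratio $(1-\langle Jv_j,w_j\rangle)/(1-\langle Jw_j,v_j\rangle)$ tends to infinity. By strict convexity and compactness, we may assume that $v_j\to v$ and $w_j=v_j+l_je_j$, where $l_j\downarrow0$ and the unit vectors $e_j$ tend to a tangent vector $e$ at $v$. With $q_j(t)=D^2\rho(v_j+tl_je_j)(e_j,e_j)\ge0$, the ratio equals

$$\int_0^1(1-t)\,q_j(t)\,dt\Big/\int_0^1t\,q_j(t)\,dt .$$

For some $k\ge0$, the derivative of order $k+2$ of $t\mapsto\rho(v+te)$ at $0$ is nonzero. By Taylor's formula, $q_j=P_j+O(l_j^{k+1})$ on $[0,1]$, where $P_j$ is a polynomial of degree at most $k$ with $\|P_j\|\ge c\,l_j^k$ and $c>0$. A subsequence of $q_j/\|P_j\|$ thus converges uniformly to a nonzero nonnegative polynomial. Along it the ratio is bounded, a contradiction.

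6) Let $\rho$, $S$, $\Omega$ and $\Sigma$ be as in Theorem 5.1, and let $H$ be any Hilbert space. The norm $(\rho(x)^2+\|u\|^2)^{1/2}$ on $\mathbb R^3\times H$ is uniformly convex and uniformly smooth. For the target $S\times H$, the function $T$ is bounded, the complement $\Omega\times H$ is contractible, and the singular set is $\Sigma\times H$. So in every Hilbert space of dimension at least three, parts (a) and (b) of Theorem 4.9 fail for some uniformly convex and uniformly smooth $F$.

7) In infinite dimensions, $\Sigma$ cannot be replaced in Theorem 4.9 by the set where $\Pi(x)$ fails to be a singleton. For the nonconvex Chebyshev sets in Hilbert space constructed in [3], that set is empty, while $\overline{\operatorname{co}}\,S\setminus S$ is not.
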